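# One Subgradient per Sample Attains the Local Minimax Complexity of Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)=\mathbb E\,F(x;\xi)$ when all that is known about the losses $F(\cdot;\xi)$ is that they are convex and Lipschitz. The local minimax complexity of such a problem is governed by a flat set, consisting of the points that no competitor beats by a statistically significant margin. Our main result is a single algorithm that reaches this set, for every problem and in every dimension, while seeing one subgradient of each sampled loss. With $T$ queries in dimension $d$, it matches the local minimax risk of estimators that see about $T/(d\log^3T)$ losses in full, up to an additive error of any prescribed polynomial order. The guarantee holds simultaneously for every seminorm of the error and for the excess function value. It requires no smoothness, curvature, growth or regularity of the noise. We also show that the factor $d$, one logarithm, and the convexity of the individual losses are all necessary.

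## 1. Introduction

Worst-case analysis assigns one rate to a whole class of optimization problems, although its members can differ greatly in difficulty. Zhu, Chatterjee, Duchi and Lafferty (2016), following Cai and Low (2015), proposed a benchmark for a single problem. It is the error of the best algorithm that is told the problem up to one adversarially chosen alternative. For an oracle that adds $N(0,\sigma^2I)$ noise to a subgradient, they showed that this local minimax complexity is determined by the size of the set on which the objective is nearly flat. In one dimension, they attained it up to logarithms by binary search.

They closed by asking about higher dimensions, and about general stochastic programs
$$
\text{minimize}\quad f(x)=\mathbb E\,F(x;\xi)\quad\text{over }x\in\mathcal C,\tag{1.1}
$$
for which a local theory was available only at a smooth minimum with positive definite Hessian.

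In (1.1) the noise is part of the instance. Its covariance is unknown, may be singular, and may change discontinuously with the query point. Two problems with the same $f$ can have different rates, and one problem can have different rates in different directions.

There is also a gap in information. A statistician who holds the sampled losses can compare two points on the same sample, so that most of the noise cancels. A first-order oracle uses each sample once and never reveals how the noise at one point is related to the noise at another. It is not clear that an algorithm restricted in this way can compete with the statistician on every instance.

We show that it can. Call $x$ *flat at level $\epsilon$* if, for every $y\in\mathcal C$,
$$
f(x)-f(y)\le \epsilon\,\operatorname{sd}\big(F(x;\xi)-F(y;\xi)\big)+\epsilon^2L\|x-y\|,\tag{1.2}
$$
where $L$ is the Lipschitz constant. At $\epsilon=T^{-1/2}$, the right side is of the order of a Bernstein confidence width. The size of the flat set bounds the local minimax complexity from below, even for estimators that see the losses in full.

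Our algorithm sees one subgradient per loss. It returns a point within distance $\delta$ of the flat set at level
$$
\epsilon\asymp \log(TD/\delta)\sqrt{\frac{d\log T}{T}},
$$
where $D$ is the diameter of $\mathcal C$. This statement does not refer to a measure of error, so one output is nearly optimal for the distance to the minimizers, for each linear functional, and for the function value.

Section 2 defines the modulus of continuity and relates it to the local minimax complexity. Section 3 presents the algorithm, the main theorem, and the limits of adaptation. Section 4 discusses earlier work and open questions. The proofs are in the appendices.

## 2. Local minimax complexity

Fix a compact convex set $\mathcal C\subset\mathbb R^d$ of diameter $D>0$ and a constant $L>0$. A *problem* $P$ consists of a random element $\xi$ and jointly measurable maps $F(x;\xi)$ and $g(x;\xi)$ such that
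$$
F(y;\xi)\ge F(x;\xi)+\langle g(x;\xi),y-x\rangle,\qquad \|g(x;\xi)\|\le L\qquad(x,y\in\mathcal C).
$$
Thus each loss is convex and $L$-Lipschitz. Only differences of $F$ matter, so we take $F$ to be bounded. Write $f_P=\mathbb E_PF(\cdot;\xi)$ and $\mathcal X_P^*=\arg\min_{\mathcal C}f_P$. We often suppress $\xi$.

Queried at $x$, the oracle draws a fresh $\xi$ and returns only $g(x;\xi)$. Let $\mathcal A_T$ be the set of algorithms that make $T$ queries. An *error measure* is either
$$
\operatorname{err}(x,P)=\min_{y\in\mathcal X_P^*}N(x-y)\qquad\text{or}\qquad \operatorname{err}(x,P)=\frac{f_P(x)-\min f_P}{L},
$$
where $N$ is any seminorm, scaled so that $N\le\|\cdot\|$. Every error measure is 1-Lipschitz in $x$. The local minimax complexity is
$$
R_T(P)=\sup_Q\ \inf_{A\in\mathcal A_T}\ \max_{P'\in\{P,Q\}}\mathbb E_{P'}\operatorname{err}(\hat x_A,P'),
$$
with $Q$ ranging over all problems. Define $R_T^{\rm full}(P)$ in the same way, but for estimators that observe the entire functions $F(\cdot;\xi_t)$ and $g(\cdot;\xi_t)$ for $t\le T$. Clearly $R_T^{\rm full}(P)\le R_T(P)$.

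The *flat set* $\mathcal S_P(\epsilon)$ consists of the points $x\in\mathcal C$ that satisfy (1.2) for all $y\in\mathcal C$. It grows from $\mathcal X_P^*$ at $\epsilon=0$ to $\mathcal C$ at $\epsilon=1$. The *modulus of continuity* is
$$
\omega_P(\epsilon)=\sup\{\operatorname{err}(x,P):x\in\mathcal S_P(\epsilon)\}.
$$

**Example 2.1.** Suppose that $F(\cdot;\xi)$ is almost surely differentiable at an interior point $x$. Let $\Sigma(x)$ be the covariance of its gradient, and let $\mathbb B$ be the unit ball. Letting $y\to x$ in (1.2) and comparing support functions shows that $x\in\mathcal S_P(\epsilon)$ implies
$$
\nabla f_P(x)\in\epsilon\,\Sigma(x)^{1/2}\mathbb B+\epsilon^2L\,\mathbb B.\tag{2.1}
$$
Conversely, (2.1) implies $x\in\mathcal S_P(2\epsilon)$. To see this, write $F(x)-F(y)=\langle\nabla F(x),x-y\rangle-W$. Since $0\le W\le2L\|x-y\|$, we have $\epsilon\operatorname{sd}(W)-\mathbb EW\le\epsilon^2L\|x-y\|/2$, and the claim follows from the triangle inequality for $\operatorname{sd}$.

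### 2.1 The modulus governs both complexities

**Theorem 2.2.** *For every problem, every error measure and every $T\ge1$,*
$$
\frac16\,\omega_P\Big(\frac1{5\sqrt T}\Big)\le R_T^{\rm full}(P)\le R_T(P).
$$
*For seminorm errors, we also have $R_T(P)\le\sup_{\epsilon>0}\omega_P(\epsilon)e^{-T\epsilon^2/128}$.*

Say that $\omega_P$ has *polynomial growth* with constants $(B,\alpha)$ if $\omega_P(c\epsilon)\le Bc^\alpha\omega_P(\epsilon)$ for all $c\ge1$ and $\epsilon>0$. For seminorm errors, both complexities are then of order $\omega_P(T^{-1/2})$. The following examples are computed from (2.1).

**Example 2.3.** Suppose that the minimizer $x^*$ is interior, that $f_P$ is $C^2$ near it with Hessian $H\succ0$, and that $\Sigma$ is defined, continuous and nonsingular near it. For $N=|\langle v,\cdot\rangle|$ we get $\omega_P(\epsilon)\asymp\epsilon\|\Sigma(x^*)^{1/2}H^{-1}v\|$ as $\epsilon\to0$. This is the classical efficiency bound.

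**Example 2.4.** On $[-1,1]$, the loss $|x-\xi|$ with $\xi\sim\mathrm{Unif}[-1,1]$ and the loss $(|x|-\xi)_+$ with $\xi\sim\mathrm{Unif}[0,1]$ both have objective $x^2/2$, up to a constant. Their gradient variances are $1-x^2$ and $|x|-x^2$. Their complexities for the distance error are of order $T^{-1/2}$ and $T^{-1}$.

**Example 2.5.** On the unit ball, let $F=\sum_{j\le d}|x_j|^{k_j}+\sum_{j\le p}\xi_jx_j$, with $k_j>1$ and independent random signs $\xi_j$. The complexity of finding the $j$th coordinate of the minimizer is of order $T^{-1/(2(k_j-1))}$ for $j\le p$, and $T^{-1/(k_j-1)}$ for $j>p$.

**Example 2.6.** On the unit disc, let $F=\xi_1x_1+x_1^2+|x_2-\xi_2x_1^2|$, where $\xi_1$ is a random sign and $\xi_2\sim\mathrm{Unif}[-1,1]$ is independent of it. This loss is a maximum of two convex functions. Up to constants, the flat set is the nonconvex cusp $\{|x_1|\le\epsilon,\ |x_2|\le\epsilon x_1^2\}$. The two coordinates have complexities of order $T^{-1/2}$ and $T^{-3/2}$.

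The upper bound in Theorem 2.2 uses a test tailored to the pair $(P,Q)$. We now turn to an algorithm that knows neither.

## 3. An adaptive optimization algorithm

The algorithm runs for $K$ rounds. Each round works in a ball of radius $r$ around a center $z$ and converts each observed subgradient $g_t$ into the quadratic loss
$$
x\mapsto \eta\langle g_t,x-z\rangle+\tfrac12\eta^2\langle g_t,x-z\rangle^2,\qquad \eta=\frac1{5Lr}.
$$
These losses are passed to the online Newton step of Hazan, Agarwal and Kale (2007). The quadratic term holds the iterates near $z$ in the directions where the subgradients are large, and leaves them free in the others. After the round, the center moves to the average query point and the radius is halved.

**Algorithm 1 (anchored Newton search).**

Input: $T$ and $K$, with $1\le K\le T$. Set $n=\lfloor T/K\rfloor$ and $r=TD$, and choose any $z\in\mathcal C$. Repeat $K$ times:

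1. Set $\mathcal B=\{x\in\mathcal C:\|x-z\|\le r\}$, $\ \eta=1/(5Lr)$, $\ x_1=z$ and $A_0=I/r^2$.
2. For $t=1,\dots,n$, query $x_t$, receive $g_t$, and set
$$
h_t=\eta\big(1+\eta\langle g_t,x_t-z\rangle\big)g_t,\qquad A_t=A_{t-1}+\tfrac15h_th_t^{\top},
$$
$$
x_{t+1}=\arg\min_{x\in\mathcal B}\ \langle h_t,x\rangle+\tfrac12(x-x_t)^\top A_t(x-x_t).
$$
3. Replace $z$ by $\frac1n\sum_{t=1}^nx_t$ and $r$ by $r/2$.

Output: $\hat x=z$.

The algorithm stores $O(d^2)$ numbers. Each query costs one rank-one update and one projection.

**Theorem 3.1.** *For every problem $P$ and every $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$
\operatorname{dist}\big(\hat x,\mathcal S_P(\epsilon_\tau)\big)\le\delta,\qquad\text{where}\quad \epsilon_\tau=50\sqrt{\frac{K\,(Kd\log(1+T)+\tau)}{T}},\quad \delta=2^{-K}TD.
$$

Combining this with Theorem 2.2 shows that the algorithm adapts to the benchmark.

**Corollary 3.2.** *(a) Suppose that $m=\lfloor1/(25\epsilon_\tau^2)\rfloor\ge1$. With probability at least $1-e^{-\tau}$, simultaneously for all error measures,*
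$$
\operatorname{err}(\hat x,P)\le\omega_P(\epsilon_\tau)+\delta\le6\,R_m^{\rm full}(P)+\delta .
$$

*(b) Let $T\ge2$ and $K=\lceil(1+\alpha_0/2)\log_2T\rceil\le T$. If $\omega_P\not\equiv0$ has polynomial growth with constants $(B,\alpha)$ and $\alpha\le\alpha_0$, then*
$$
\mathbb E\operatorname{err}(\hat x,P)\le C\,(d\log^3T)^{\alpha/2}\,R_T^{\rm full}(P),
$$
*where $C$ depends only on $B$, $\alpha_0$ and $D/\omega_P(1)$.*

Taking $K=\lceil\log^2T\rceil$ makes $\delta$ smaller than every power of $1/T$ and removes the need for $\alpha_0$, at the cost of further logarithms. The same procedure then attains all the rates in Examples 2.3–2.6 up to logarithms, even when the problem is presented in an unknown orthonormal basis.

**Remark 3.3.** Theorem 3.1 also covers the Gaussian oracle of Zhu et al. (2016), which corresponds to $F=f+\langle\xi,\cdot\rangle$. Condition $\xi$ on $\|\xi\|\le\sigma(\sqrt d+\sqrt{2\tau+2\log T})$ and enlarge $L$ by this amount. The conditioning changes the law of the $T$ draws by at most $e^{-\tau}$ in total variation. It keeps the mean at zero and the covariance below $\sigma^2I$. So with probability at least $1-2e^{-\tau}$, the output is within $\delta$ of a point where $f$, restricted to $\mathcal C$, has a subgradient of norm at most $\sigma\epsilon_\tau+L\epsilon_\tau^2$.

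The proof of Theorem 3.1 follows the potential
$$
V(z,r)=\max_{y\in\mathcal C,\ \|y-z\|\le r}\mathbb E\,\psi\Big(\frac{F(z;\xi)-F(y;\xi)}{5Lr}\Big),\qquad\psi(s)=s-\frac{s^2}2.\tag{3.1}
$$
It measures the evidence per sample that some nearby point is better than $z$. We show that if $V(z,r)\le v$, then $z$ is within $r$ of $\mathcal S_P(\sqrt{13v})$.

Halving $r$ at a fixed center can double $V$. The main step is to show that moving the center as well makes $V$ increase only additively, by $O(d\log(1+n)/n)$ per round.

The algorithm never observes the differences in (3.1), only their linearizations. Convexity of each loss makes the linearization errors nonnegative. Their squares are therefore controlled by their means, and their means enter the analysis with a favorable sign.

### 3.1 Limits of adaptation

The factor $d$ and one factor $\log(1/\delta)$ in $\epsilon_\tau^2$ cannot be removed.

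**Proposition 3.4.** *Let $\mathcal C$ be a ball, let $0<\epsilon\le1/(3\sqrt d)$, and use the Euclidean distance error. Suppose that, for some finite $C$, an algorithm in $\mathcal A_T$ satisfies $\operatorname{err}(\hat x,P)\le C\omega_P(\epsilon)+\delta$ with probability at least $1/2$ on every problem. Then*
$$
\epsilon^2\ge\frac{d\log(D/(16\delta))}{400\,T}.
$$

It is also not enough for the mean objective to be convex. In that larger model, adaptation fails by a polynomial factor already in one dimension.

**Proposition 3.5.** *Let $\mathcal C=[0,1]$ and use the distance error. Allow all oracles with responses in $[-1,1]$ whose means are subgradients of a convex function. There is a family of such oracles, each with local minimax complexity at most $3/T$, on which every algorithm has worst-case expected error at least $1/(6\sqrt T)$.*

## 4. Related work and future directions

The benchmark and the idea of a flat set are due to Zhu et al. (2016), building on Donoho and Liu (1991) and Cai and Low (2015). Two-point benchmarks need not be attainable, as Compton and Valiant (2025) show for location estimation.

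Instance optimality for (1.1) is well understood at regular minima. Averaged stochastic gradient descent is asymptotically efficient (Polyak and Juditsky, 1992). Duchi and Ruan (2021) and Davis, Drusvyatskiy and Jiang (2024) extend the asymptotic theory to constraints and to nonsmooth problems with an active manifold. Finite-sample results under smoothness and strong convexity include Frostig et al. (2015), Khamaru (2024) and Jiang and Pananjady (2026). Yang and Yuan (2026) study local minimax risk for linear objectives. The bounds for regular minima are sharper than ours where they apply, since their leading terms have no logarithms and involve a trace where ours has $d$ times an operator norm. Theorem 3.1 needs none of their regularity conditions.

Away from regular minima, Juditsky and Nesterov (2014) adapt to unknown uniform convexity. Allen-Zhu (2018) and Davis and Drusvyatskiy (2018) find nearly stationary points by gradually increasing a proximal penalty; see also Areces, Duchi and Sommers (2026). The rates of Juditsky and Nesterov, Allen-Zhu, and Davis and Drusvyatskiy use a uniform bound on the noise, and so do not separate the two problems of Example 2.4. MetaGrad (van Erven and Koolen, 2016; Koolen, Grünwald and van Erven, 2016) does adapt to the noise, through a Bernstein condition, but its guarantee concerns the excess function value.

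Several of our tools come from this literature. Restarting on shrinking balls is standard, and the increasing penalty follows Allen-Zhu. The quadratic surrogate has the form used in MetaGrad, here anchored at the center of the round. The duality between variance penalties and reweighting in Lemma A.1 is familiar from empirical likelihood (Owen, 2001; Duchi and Namkoong, 2019), and Lemma B.3 is a variant of Ekeland's (1974) principle. The main new step is the potential inequality of Lemma B.2.

Two questions remain open. First, Theorem 3.1 and Proposition 3.4 differ by two logarithmic factors when $\delta$ is polynomially small. Second, our alternatives range over all Lipschitz convex losses, which accounts for the term $\epsilon^2L\|x-y\|$ in (1.2). If the loss is known to lie in a smaller family, the benchmark can be smaller in directions where the noise degenerates. We do not know whether one subgradient per sample suffices for every such family.

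## Appendix A. Proof of Theorem 2.2

### A.1 Lower bound

**Lemma A.1.** *If $x\in\mathcal S_P(\epsilon)$, there is a function $u(\xi)$ with $\mathbb Eu=0$, $|u|\le\frac12$ and $\mathbb Eu^2\le\epsilon^2$ such that*
$$
\Phi(u,y):=\mathbb E\big[(1+u)(F(y)-F(x))\big]+2\epsilon^2L\|y-x\|\ge0\qquad\text{for all }y\in\mathcal C .
$$

*Proof.* The admissible $u$ form a weakly compact convex subset of $L^2(P)$. The function $\Phi$ is affine and weakly continuous in $u$, and convex and continuous in $y$. By Sion's (1958) minimax theorem, $\max_u\min_y\Phi=\min_y\max_u\Phi$. It therefore suffices to find a suitable $u$ for each $y$.

Put $\Delta=F(x)-F(y)$, $s=\operatorname{sd}(\Delta)$ and $\ell=L\|x-y\|$. If $s=0$, take $u=0$. Otherwise take
$$
u=-\lambda(\Delta-\mathbb E\Delta),\qquad \lambda=\min\{\epsilon/s,\ 1/(4\ell)\},
$$
which is admissible. Since $s^2/(4\ell)\ge\epsilon s-\epsilon^2\ell$, we have $\lambda s^2\ge\epsilon s-\epsilon^2\ell$. Hence $\Phi=-\mathbb E\Delta+\lambda s^2+2\epsilon^2\ell\ge0$ by (1.2). ∎

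Let $\epsilon=1/(5\sqrt T)$, let $x\in\mathcal S_P(\epsilon)$, and take $u$ from the lemma. Identify a problem with the law of its sample, and let $P_x$ be the point mass at the loss $L\|\cdot-x\|$. Define
$$
\nu=uP+3\epsilon^2P_x,\qquad Q_j=\frac{P+j\nu}{1+3j\epsilon^2}\quad(j=1,2).
$$
Both $Q_1$ and $Q_2$ are problems, and $x$ is the unique minimizer of $f_{Q_1}$.

Since $\sqrt{1+t}\ge1+t/2-t^2/2$ for $t\ge-1$, the Hellinger affinity satisfies
$$
\int\sqrt{dP\,dQ_j}\ge\frac{1-j^2\epsilon^2/2}{\sqrt{1+3j\epsilon^2}}\ge1-5\epsilon^2 .
$$
The affinity of the $T$-fold products is therefore at least $4/5$, and their total variation distance is at most $3/5$.

We claim that, for a suitable $Q\in\{Q_1,Q_2\}$ and all $z\in\mathcal C$,
$$
\operatorname{err}(z,P)+(1+6\epsilon^2)\operatorname{err}(z,Q)\ge\operatorname{err}(x,P).\tag{A.1}
$$
For a seminorm error, take $Q=Q_1$ and use the triangle inequality. For the function value, take $Q=Q_2$. Then $f_P+(1+6\epsilon^2)f_{Q_2}$ is a positive multiple of $f_{Q_1}$, so the left side of (A.1) is smallest at $z=x$.

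Apply (A.1) to the output of any estimator and integrate against $\min(dP^T,dQ^T)$, which has mass at least $2/5$. The larger of the two risks is at least
$$
\frac{2/5}{2+6\epsilon^2}\operatorname{err}(x,P)\ge\frac16\operatorname{err}(x,P).
$$
Taking the supremum over $x$ proves the lower bound.

### A.2 Upper bound

Fix $Q$ and $x\in\mathcal X_Q^*$. Choose $x'\in\mathcal X_P^*$ with $N(x-x')=\operatorname{err}(x,P)$. Let $\epsilon_*\le1$ be the smallest level at which $x$ is flat for $P$. If $\epsilon_*=0$, the output $x$ has zero error on both problems.

Otherwise put $\epsilon=\epsilon_*/2$. There is a $y$ for which $\Delta=F(x)-F(y)$ satisfies
$$
\mu:=\mathbb E_P\Delta>\epsilon\operatorname{sd}_P(\Delta)+\epsilon^2L\|x-y\|.
$$
Let $\lambda=\epsilon^2/(8\mu)$. Then $\lambda L\|x-y\|\le1/8$ and $\mathbb E_P\Delta^2\le2\mu^2/\epsilon^2$. Using $(1+t)^{-1}\le1-t+2t^2$ for $t\ge-1/2$, we get
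$$
\mathbb E_P(1+\lambda\Delta)^{-1}\le1-\epsilon^2/16<e^{-\epsilon^2/16}.
$$

For $\gamma\in(0,1)$, let $x_\gamma=x+\gamma(y-x)$ and $W=\langle g(x_\gamma),x-y\rangle$. Since $x$ minimizes $f_Q$, we have $\mathbb E_QW\le0$. By convexity, $W\ge(F(x_\gamma)-F(y))/(1-\gamma)$, and the right side tends to $\Delta$ uniformly as $\gamma\to0$. So for small $\gamma$,
$$
\mathbb E_P(1+\lambda W)^{-1}\le e^{-\epsilon^2/16},\qquad\mathbb E_Q(1+\lambda W)\le1.
$$

Query $x_\gamma$ a total of $T$ times. Output $x'$ if $\prod_t(1+\lambda W_t)>e^{T\epsilon^2/32}$, and output $x$ otherwise. By Markov's inequality, each wrong decision has probability at most $e^{-T\epsilon^2/32}=e^{-T\epsilon_*^2/128}$. A wrong decision costs at most $N(x-x')\le\omega_P(\epsilon_*)$, and a correct one costs nothing. ∎

## Appendix B. Analysis of the algorithm

Consider one round, with center $z$, radius $r$, set $\mathcal B$ and $\eta=1/(5Lr)$. For $x,u\in\mathcal B$, define
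$$
X(x,u;\xi)=\eta\big(1+\eta\langle g(x;\xi),x-z\rangle\big)\langle g(x;\xi),x-u\rangle,\qquad \varphi(x,u)=\mathbb E\big[X-\tfrac15X^2\big].
$$
The map $u\mapsto X$ is affine, with gradient of norm at most $6/(25r)$. In particular $|X|\le1/2$.

### B.1 Regret within a round

**Lemma B.1.** *There is a positive random variable $M$, determined by the end of the round and with conditional mean at most 1 given the earlier rounds, such that*
$$
\sum_{t=1}^n\varphi(x_t,u)\le20\log M+30\,d\log(1+n)\qquad\text{for all }u\in\mathcal B.
$$

*Proof.* Put $Z_t(u)=\langle h_t,x_t-u\rangle=X(x_t,u;\xi_t)$ and $G_t=Z_t-Z_t^2/10$. The point $x_{t+1}$ is the projection of $x_t-A_t^{-1}h_t$ onto $\mathcal B$ in the norm $\|w\|_{A_t}=(w^\top A_tw)^{1/2}$. Also $\|x_t-u\|_{A_t}^2=\|x_t-u\|_{A_{t-1}}^2+Z_t^2/5$. Therefore
$$
2G_t(u)\le\|x_t-u\|_{A_{t-1}}^2-\|x_{t+1}-u\|_{A_t}^2+h_t^\top A_t^{-1}h_t .
$$
The last term satisfies
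$$
\tfrac15h_t^\top A_t^{-1}h_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}},
$$
and $A_n\preceq(1+n)A_0$. Summing over $t$ gives
$$
\sum_{t=1}^nG_t(u)\le\tfrac12+\tfrac52d\log(1+n).\tag{B.1}
$$

We next pass to conditional means. Since $e^{-a}\le1-a+a^2$ for $|a|\le1$, and $G_t^2\le2Z_t^2$,
$$
\mathbb E\big[e^{-G_t(u)/20}\mid\text{past}\big]\le1-\varphi(x_t,u)/20\le e^{-\varphi(x_t,u)/20}.
$$
Thus
$$
M(u)=\exp\Big\{\frac1{20}\sum_{t=1}^n\big(\varphi(x_t,u)-G_t(u)\big)\Big\}
$$
has conditional mean at most 1 for each $u$. So does its average $M$ under the uniform distribution on $\mathcal B$, taken within the affine hull of $\mathcal B$.

Fix $u$. The set $(1-\frac1n)u+\frac1n\mathcal B$ is contained in $\mathcal B$ and has uniform probability at least $n^{-d}$. On this set, each $X$ differs from its value at $u$ by at most $1/(2n)$. Each of the $2n$ terms $\varphi(x_t,\cdot)$ and $G_t(\cdot)$ therefore differs by at most $1/n$. It follows that
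$$
\log M(u)\le\log M+d\log n+\tfrac1{10}.
$$
Together with (B.1), this gives $\sum_t\varphi(x_t,u)\le20\log M+22.5\,d\log(1+n)+2.5$, which implies the lemma. ∎

### B.2 The potential inequality

**Lemma B.2.** *Let $x_1,\dots,x_n\in\mathcal B$ be arbitrary points with average $\bar x$. Then*
$$
V(\bar x,r/2)\le V(z,r)+\frac3n\sup_{u\in\mathcal B}\sum_{t=1}^n\varphi(x_t,u).
$$

*Proof.* Fix $y\in\mathcal C$ with $\|y-\bar x\|\le r/2$. Then $\|y-z\|\le3r/2$, so the point $u=(z+2y)/3$ lies in $\mathcal B$.

We prove an inequality for each fixed $\xi$, using this same $\xi$ at all the points $x_t$. Write $\operatorname{av}$ for the average over $t$, and define
$$
Y=2\eta\big(F(\bar x)-F(y)\big),\qquad a_t=\eta\big(F(z)-F(x_t)\big),\qquad s_t=\eta\langle g(x_t),z-x_t\rangle,
$$
$$
H_t=\eta\big[F(y)-F(x_t)-\langle g(x_t),y-x_t\rangle\big]+\eta\big[\operatorname{av}F(x_t)-F(\bar x)\big].
$$
Also let $\bar a=\operatorname{av}a_t$ and $X_t=X(x_t,u;\xi)$. Convexity and the Lipschitz bound give
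$$
-\tfrac15\le s_t\le a_t\le\tfrac15,\qquad0\le H_t\le\tfrac65.\tag{B.2}
$$
For the last bound, use $\|y-x_t\|\le5r/2$ and $\operatorname{av}\|x_t-\bar x\|\le(\operatorname{av}\|x_t-z\|^2)^{1/2}\le r$.

The definitions give $\eta\langle g(x_t),x_t-y\rangle=Y/2-(a_t-\bar a)+H_t$. Since $3(x_t-u)=(x_t-z)+2(x_t-y)$, we obtain
$$
3X_t=(1-s_t)\big[(Y-s_t)-2(a_t-\bar a)+2H_t\big].\tag{B.3}
$$
Expand the quadratic $\psi$ around $s_t$ and substitute (B.3):
$$
\psi(Y)=\psi(s_t)+3X_t+2(1-s_t)(a_t-\bar a)-2(1-s_t)H_t-\tfrac12(Y-s_t)^2.\tag{B.4}
$$

By (B.2), $\psi(s_t)\le\psi(a_t)-\frac45(a_t-s_t)$. Writing $1-s_t=(1-a_t)+(a_t-s_t)$ and using $|a_t-\bar a|\le\frac25$, we also have
$$
2\operatorname{av}\big[(1-s_t)(a_t-\bar a)\big]\le-2\operatorname{av}(a_t-\bar a)^2+\tfrac45\operatorname{av}(a_t-s_t).
$$
When (B.4) is averaged over $t$, the two multiples of $\operatorname{av}(a_t-s_t)$ cancel. This leaves
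$$
\psi(Y)\le\operatorname{av}\Big[\psi(a_t)+3X_t-\tfrac12(Y-s_t)^2-2(a_t-\bar a)^2-\tfrac85H_t\Big].
$$

On the other hand, (B.2), (B.3) and the Cauchy–Schwarz inequality give
$$
\tfrac35X_t^2\le\tfrac3{10}\big[(Y-s_t)^2+4(a_t-\bar a)^2+4H_t^2\big]\le\tfrac12(Y-s_t)^2+2(a_t-\bar a)^2+\tfrac85H_t,
$$
where the second step uses $H_t^2\le\frac65H_t$. Hence, for every $\xi$,
$$
\psi(Y)\le\operatorname{av}\psi(a_t)+3\operatorname{av}\big(X_t-\tfrac15X_t^2\big).
$$

Now take the expectation over $\xi$. We have $\mathbb E\psi(a_t)\le V(z,r)$ because $x_t\in\mathcal B$. Since $2\eta=1/(5L\cdot r/2)$, the maximum of $\mathbb E\psi(Y)$ over $y$ is $V(\bar x,r/2)$. ∎

### B.3 From the potential to the flat set

**Lemma B.3.** *If $v>0$ and $V(z,r)\le v$, then $\operatorname{dist}(z,\mathcal S_P(\sqrt{13v}))\le r/2$.*

*Proof.* Let $\Psi(y)=\mathbb E\psi(\eta(F(z)-F(y)))$, and let $x$ maximize $\Psi(y)-2v\|y-z\|/r$ over $\mathcal B$. Comparison with $y=z$ gives $2v\|x-z\|/r\le\Psi(x)\le v$. So $\|x-z\|\le r/2$, and it remains to show that $x$ is flat.

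Put $a=\eta(F(z)-F(x))$. Fix $y\in\mathcal C$ and put $\Delta=F(x)-F(y)$. For small $\gamma>0$, the point $x_\gamma=x+\gamma(y-x)$ lies in $\mathcal B$. Since $F$ is convex and $\psi$ is increasing on $(-\infty,1]$,
$$
\mathbb E\psi(a+\gamma\eta\Delta)\le\Psi(x_\gamma)\le\mathbb E\psi(a)+\frac{2v}r\big(\|x_\gamma-z\|-\|x-z\|\big).\tag{B.5}
$$
Letting $\gamma\to0$ yields
$$
\mathbb E[(1-a)\Delta]\le10\,vL\|x-y\|.\tag{B.6}
$$

For the choice $y=z$, the last term of (B.5) is nonpositive and $\eta\Delta=-a$. The same limit then gives $\mathbb Ea^2\le\mathbb Ea$. Consequently $\frac12\mathbb Ea^2\le\Psi(x)\le v$.

For general $y$, (B.6) now gives
$$
(1-\mathbb Ea)\,\mathbb E\Delta\le\operatorname{Cov}(a,\Delta)+10vL\|x-y\|\le\sqrt{2v}\operatorname{sd}(\Delta)+10vL\|x-y\|.
$$
Since $1-\mathbb Ea\ge4/5$, inequality (1.2) holds with $\epsilon^2=13v$. ∎

### B.4 Proofs of Theorem 3.1 and Corollary 3.2

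The initial potential is at most $1/(5T)$, because $\psi(s)\le s$ and the initial radius is $TD$. Let $M_k$ be the variable of Lemma B.1 for round $k$. The product $\prod_kM_k$ has mean at most 1, so $\sum_k\log M_k\le\tau$ with probability at least $1-e^{-\tau}$.

On this event, Lemmas B.1 and B.2 and the bound $n\ge T/(2K)$ give
$$
V(\hat x,\delta)\le\frac1{5T}+\frac3n\big(20\tau+30Kd\log(1+T)\big)\le181\,\frac{K(Kd\log(1+T)+\tau)}T\le\frac{\epsilon_\tau^2}{13}.
$$
Lemma B.3 completes the proof of Theorem 3.1. ∎

Every error measure is 1-Lipschitz, so $\operatorname{err}(\hat x,P)\le\omega_P(\epsilon_\tau)+\delta$ on the same event. Part (a) of the corollary follows from Theorem 2.2, since $\epsilon_\tau\le1/(5\sqrt m)$.

For part (b), polynomial growth gives $\omega_P(\epsilon_\tau)\le B(\sqrt T\epsilon_\tau)^\alpha\omega_P(T^{-1/2})$. Integrating the tail bound over $\tau$ gives
$$
\mathbb E\operatorname{err}(\hat x,P)\le C(d\log^3T)^{\alpha/2}\omega_P(T^{-1/2})+\delta .
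$$
Moreover, $\delta\le DT^{-\alpha/2}\le DB\,\omega_P(T^{-1/2})/\omega_P(1)$. Finally, $\omega_P(T^{-1/2})\le6B\,5^\alpha R_T^{\rm full}(P)$ by Theorem 2.2. ∎

## Appendix C. Proofs for the limits of adaptation

### C.1 Proof of Proposition 3.4

The argument is a multivariate form of the information bound for noisy binary search (Karp and Kleinberg, 2007). Let $a=L/2$ and $s=2\epsilon a/\sqrt d\le a$. Let $p_b$ be the density on $\mathbb R^d$ proportional to $(b^2-\|w\|^2)_+^{2d}$. For $\theta\in\mathcal C$, consider
$$
F(x;\xi)=\langle\xi,x\rangle+s\|x-\theta\|,\qquad\xi\sim p_a .
$$
The covariance of $\xi$ is at most $a^2I/d$, and $\epsilon a/\sqrt d+\epsilon^2L<s$. Taking $y=\theta$ in (1.2) shows that the flat set is $\{\theta\}$. Thus $\omega_P(\epsilon)=0$.

Each response has the law of $\xi+\mu$ for some $\|\mu\|\le s$. We bound its divergence from the fixed density $p_{a+s}$. Put
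$$
U=a^2-\|\xi\|^2,\qquad W=(a+s)^2-\|\xi+\mu\|^2-U,
$$
so that $0\le W\le5as$. The variable $U/a^2$ has the $\mathrm{Beta}(2d+1,d/2)$ law, so $\mathbb EU^{-1}=5/(4a^2)$ and $\mathbb EU^{-2}\le2/a^4$. By symmetry of $\xi$, we have $\mathbb E[W/U]\ge2as\,\mathbb EU^{-1}$. Using $\log(1+t)\ge t-t^2/2$ for $t\ge0$, we get
$$
D_{\rm kl}(\xi+\mu\,\|\,p_{a+s})=5d\log(1+s/a)-2d\,\mathbb E\log(1+W/U)\le\frac{50\,d\,s^2}{a^2}=200\epsilon^2 .
$$
By the chain rule, the $T$ responses carry at most $200\epsilon^2T$ nats of information about $\theta$, under any prior.

Take $\theta$ uniform on a set of at least $(D/(4\delta))^d$ points of $\mathcal C$ with pairwise distances greater than $2\delta$. The algorithm identifies $\theta$ with probability at least $1/2$. Fano's inequality gives
$$
200\epsilon^2T\ge\frac d2\log\frac D{4\delta}-\log2\ge\frac d2\log\frac D{16\delta}.\qquad∎
$$

### C.2 Proof of Proposition 3.5

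For $\theta\in[0,1]$, let the oracle $O_\theta$ have mean response $(x-\theta)/2$ at $x$. It returns this mean exactly when $x-\theta$ is rational, and otherwise returns a value in $\{-1,1\}$.

Consider an alternative whose nearest minimizer $x'$ is at distance $\gamma$ from $\theta$. We may assume $\gamma>0$ and, by symmetry, $x'>\theta$. Choose $x\in[\theta+\gamma/2,x')$ with $x-\theta$ rational. At $x$, the oracle $O_\theta$ returns a constant $c\in[\gamma/4,1/2]$. The alternative has nonpositive mean there, so it returns a different value with probability at least $c/(1+c)\ge\gamma/6$.

Query $x$ repeatedly. Output $\theta$ if every response equals $c$, and output $x'$ otherwise. Both risks are at most $\gamma e^{-T\gamma/6}\le3/T$.

Now fix any algorithm. For each value of its random seed, the histories with responses in $\{-1,1\}$ lead to only finitely many query points. By Fubini's theorem, for almost every $\theta$ the algorithm almost surely never queries a point of $\theta+\mathbb Q$.

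Choose two such values of $\theta$ at distance $1/(2\sqrt T)$. Their mean responses lie in $[-1/2,1/2]$ and differ by $1/(4\sqrt T)$. The divergence between the two transcripts is therefore at most $1/12$, and their total variation distance is less than $1/4$. The two risks sum to at least $3/(8\sqrt T)$, so one of them exceeds $1/(6\sqrt T)$. ∎
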